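# On the robustness radius of a random minimum spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The *robustness radius* of an optimal solution is the largest percentage perturbation of the weights under which this solution still minimizes the worst-case relative regret. We determine its typical value for the minimum spanning tree of the complete graph on $n$ vertices with independent, uniformly distributed weights. The radius has order $(n\log n)^{-1/3}$, and the probability that it exceeds $x(n\log n)^{-1/3}$ tends to $\exp(-64x^3/9)$. In the same model, the accuracy radius has order at most $1/n$. With probability tending to one, the tree never regains robustness once it has lost it. The proof rests on conditions for robustness which are valid in any connected graph with distinct positive weights.

**Keywords:** robustness radius, accuracy function, minmax relative regret, minimum spanning tree, random graphs.

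## 1. Introduction

Suppose that each weight in a combinatorial optimization problem may deviate from its initial value by a fraction $\delta$ of this value. An initially optimal solution stays optimal in all scenarios as long as $\delta$ does not exceed its *accuracy radius*. Libura (2009) observed that beyond this level the solution may still be *robust*, in the sense that no other solution has a smaller worst-case relative regret. He called the largest such level the *robustness radius*. For a unique optimum, he bounded it from below by $\alpha/(2-\alpha)$, where $\alpha<1$ is the relative error of the second best solution. In his five-vertex spanning tree example this bound equals $1/109$, the accuracy radius equals $1/35$, and the robustness radius is about $0.23$.

We ask whether such a separation is typical: how large is the robustness radius of a minimum spanning tree when the weights are random? For the complete graph with independent uniform weights we show that Libura's bound has order at most $n^{-2}$ and the accuracy radius has order at most $n^{-1}$, whereas

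$$\lim_{n\to\infty}\mathbb P\left(\text{robustness radius}>x\,(n\log n)^{-1/3}\right)=e^{-64x^3/9},\qquad x>0 .$$

Two nearly tied edges suffice to destroy optimality. To destroy robustness one needs four, arranged as a triangle with a doubled side, and this explains the exponent $1/3$. The logarithm comes from the phase transition of the random graph: each dyadic range of distances above the critical point supplies asymptotically the same number of such configurations.

To our knowledge, the distribution of the robustness radius has not been determined in any random model. The closest deterministic work is that of Chassein and Goerigk (2018). They study the analogous inverse problem for absolute regret by integer programming, and show by an example that the initial optimum can lose robustness and regain it later. For absolute regret with interval data, the spanning tree problem is NP-hard (Aron and Van Hentenryck, 2004), the midpoint optimum is a 2-approximation (Kasperski and Zieliński, 2006), and some nearly trivial instances are tractable (Escoffier et al., 2008). On the probabilistic side, Aldous et al. (2008) use nearly tied pairs of edges to study near-minimal spanning trees. Israeli and Peled (2023) find the threshold $n^{-1/3}$ for the sensitivity of the metric structure of the tree to random resampling. Neither of these two papers considers regret.

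Section 2 reduces the problem to a graph of near ties, and Section 3 derives conditions for robustness from this graph. Section 4 contains estimates for random weights. Section 5 proves the limit law and describes the robust tree just beyond the radius. Section 6 closes with some remarks.

## 2. The robustness radius and the exchange graph

Let $G=(V,E)$ be a connected graph with distinct initial weights $w_e>0$, and let $T$ be its minimum spanning tree. For a weight vector $c$, write $c(X)=\sum_{e\in X}c_e$, and let $v(c)$ be the minimum weight of a spanning tree. We describe a level $\delta\in[0,1)$ also by

$$t=\frac{1+\delta}{1-\delta}.$$

Relative errors do not change under scaling, so the set of scenarios may be taken to be $\mathcal C_t=\{c:\ w\le c\le tw\}$. The *accuracy function* and the *regret function* are

$$a(X,\delta)=\max_{c\in\mathcal C_t}\frac{c(X)}{v(c)}-1,\qquad z(\delta)=\min_X a(X,\delta).$$

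A tree $X$ is *robust* if $a(X,\delta)=z(\delta)$. The same definitions apply to the bases of a matroid. The accuracy radius and the robustness radius are

$$r^a(T)=\sup\{\delta:\ a(T,\delta)=0\},\qquad r^r(T)=\sup\{\delta:\ T\text{ is robust}\}.$$

By formula (8) and Corollary 1 of Libura (2009), for any family of feasible solutions,

$$1+a(X,\delta)=\max_Y\frac{t\,w(X)-(t-1)\,w(X\cap Y)}{w(Y)},\qquad a(T,\delta)\le t-1. \tag{1}$$

The *exchange graph* $H$ is the bipartite graph with sides $T$ and $E\setminus T$ in which $e\in T$ is joined to $f\notin T$ when $T-e+f$ is a spanning tree. We call its nodes *elements* and its edges *links*. Every link satisfies $w_e<w_f$, and $r^a(T)$ is the minimum of $(w_f-w_e)/(w_f+w_e)$ over all links. Let $H_t$ be obtained from $H$ by keeping only the links with $w_f\le tw_e$.

For a subgraph $B$ of $H$, let $M(B)$ be the binary matroid represented by $[I\mid A_B]$. Here $A_B$ is the bipartite adjacency matrix of $B$, with rows indexed by the elements from $T$. The bases of $M(H)$ are the spanning trees of $G$, and $M(B)$ is the direct sum of the matroids of the components of $B$.

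**Lemma 1.** *For every $c\in\mathcal C_t$, the matroids $M(H)$ and $M(H_t)$ have the same minimum-weight bases. They also have the same robust solutions at level $t$.*

*Proof.* A link $ef$ of $H$ which is missing from $H_t$ satisfies $c_f>c_e$. The same holds for all $c'$ close to $c$. Let $S_x=\{e\in E:\ c'_e\le x\}$. The rank of $S_x$ in $M(B)$ is $|S_x\cap T|$ plus the rank of the submatrix of $A_B$ with rows $T\setminus S_x$ and columns $S_x\setminus T$. Every position $(e,f)$ of this submatrix has $c'_f<c'_e$, so the submatrix is the same for $H$ and $H_t$.

By the greedy algorithm, $v(c')=\int_0^\infty(|T|-\operatorname{rank}S_x)\,dx$. Hence the two optimal value functions agree near $c$. A set $X$ is a minimum base for $c$ exactly when $v(c')=c'(X)$ on an open set whose closure contains $c$. This proves the first claim.

Now let $c^X$ equal $w$ on a base $X$ and $tw$ elsewhere. If $c^X(X')<c^X(X)$ for some base $X'$, then $c(X')<c(X)$ throughout $\mathcal C_t$, and $X$ is not robust. So in both matroids the robust solutions are the minimizers of $a(X,\delta)$ among the bases which are minimum in some scenario. These bases, and their accuracy values, are the same in the two matroids. ∎

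## 3. Conditions for robustness

Fix $t>1$ and $\rho\in[1,t]$. Using the standard linearization of a ratio (Dinkelbach, 1967), put

$$\phi(X,Y)=t\,w(X)-(t-1)\,w(X\cap Y)-\rho\,w(Y),\qquad \Phi(X)=\max_Y\phi(X,Y).$$

By (1), $\Phi(X)$ has the sign of $1+a(X,\delta)-\rho$. This has two consequences:

- For $\rho=1+a(T,\delta)$, the tree $T$ is robust if and only if it minimizes $\Phi$.
- For $\rho=1+z(\delta)$, the robust solutions are exactly the minimizers of $\Phi$.

Unlike the accuracy function, $\Phi$ is additive over direct sums.

Consider a path $f_1e_1f_2e_2$ in $H$, with $e_1,e_2\in T$. Define its *gaps* and its *length* by

$$g_1=w_{f_1}-w_{e_1},\quad g_2=w_{f_2}-w_{e_1},\quad g_3=w_{f_2}-w_{e_2},\qquad \ell=\frac{g_1+g_2+g_3}{w_{e_2}},$$

and let

$$\Delta=(t-1)w_{e_2}-\rho(g_1+g_3)-tg_2 .$$

Since $1\le\rho\le t$,

$$\ell<1-1/t\ \Longrightarrow\ \Delta>0,\qquad\qquad \Delta\ge0\ \Longrightarrow\ \ell\le t-1. \tag{2}$$

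**Lemma 2.** *Let $B$ be a connected subgraph of $H$. Consider $\Phi$ on $M(B)$, writing $T$ for the part of $T$ in $B$.*

(a) *If $B$ is complete bipartite or a single element, then $T$ is the unique minimizer of $\Phi$.*

(b) *If $B$ is a path $f_1e_1f_2e_2$ and $Z=\{f_2,e_2\}$, then $\Phi(T)-\Phi(Z)$ has the sign of $\Delta$. Every base $X\notin\{T,Z\}$ has $\Phi(X)>\Phi(T)$.*

*Proof.* Add the constant $(\rho-1)w(T)$ to $\phi$. As $T$ is a minimum base of $M(B)$, we then have

$$\phi(X,T)=t\,w(X\setminus T)-w(T\setminus X)\ge(t-1)\,w(X\setminus T),$$

$$\phi(T,Y)=(t-1)\,w(T\setminus Y)-\rho\,(w(Y)-w(T))\le(t-1)\,w(T\setminus Y).$$

(a) The matrix $A_B$ has rank at most one, so every base other than $T$ has the form $X=T-e+f$. The element $f$ is linked to all elements of $T$. Therefore

$$\Phi(T)\le(t-1)\max_{e'\in T}w_{e'}<(t-1)w_f\le\phi(X,T).$$

(b) The bases are all pairs except $\{e_1,f_1\}$. The four bases other than $Z$ are those of the direct sum given by the two links $e_1f_1$ and $e_2f_2$. Let $X\ne T$ be one of them. By (a) and additivity,

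$$\max_{Y\ne Z}\phi(X,Y)>\max_{Y\ne Z}\phi(T,Y).$$

Moreover, $X$ contains $f_1$ or $f_2$, so $\phi(X,T)>(t-1)w_{e_1}\ge\phi(T,Z)$. Thus $\Phi(X)>\Phi(T)$.

Maximizing $\phi(Z,Y)$ means finding a minimum base for the weights equal to $(\rho+t-1)w$ on $Z$ and $\rho w$ elsewhere. Under these weights the element from $T$ is still the lighter one on each of the three links, so $Y=T$ is optimal. Hence

$$\Phi(Z)=tw_{f_2}-w_{e_1}>(t-1)w_{f_2}.$$

This exceeds $\phi(T,Y)$ whenever $|T\setminus Y|\le1$. For the remaining base,

$$\phi(T,\{f_1,f_2\})-\Phi(Z)=(t-1)(w_{e_1}+w_{e_2})-\rho(g_1+g_3)-tw_{f_2}+w_{e_1}=\Delta. \qquad ∎$$

A path $f_1e_1f_2e_2$ will be called a *chain* if it is induced in $H$. It is *active* at level $t$ if $\Delta>0$ for $\rho=1+a(T,\delta)$. We need two observations.

First, a path which is a component of $H_t$ and has $\ell\le t-1$ is a chain. Indeed, $w_{f_1}-w_{e_2}=g_1-g_2+g_3<(t-1)w_{e_2}$, so a link $f_1e_2$ of $H$ would belong to $H_t$.

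Second, (1) shows that $(1+a(T,\delta))/t$ is continuous and nonincreasing in $t$. Therefore $\Delta/t$ is continuous and increasing, and the levels at which a given path is active form an open half-line or the empty set.

**Theorem 1.** *Let $t>1$ and $\tau=1+(t-1)/(1+a(T,\delta))$, so that $\tau\le t$.*

(i) *If every component of $H_t$ is a single element, a complete bipartite graph or an inactive four-element path, then $T$ is robust.*

(ii) *If an active chain is a component of $H_\theta$ for some $\theta\ge\tau$, then $T$ is not robust.*

*Proof.* Take $\rho=1+a(T,\delta)$. Part (i) follows from Lemmas 1 and 2 by additivity.

For (ii), note that $\Phi(X)=t\,w(X)-\rho\,v(c)$, where $c$ equals $\tau w$ on $X$ and $w$ elsewhere. Since $c\in\mathcal C_\theta$, Lemma 1 allows us to evaluate $\Phi$ in $M(H_\theta)$. The trees $T$ and $T-e_1+f_2$ are bases of this matroid which differ only in the given component. By Lemma 2(b), the second has the smaller value of $\Phi$. ∎

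A connected bipartite graph with a link and without an induced four-element path is complete bipartite. This gives a lower bound for $r^r(T)$ which is computable in polynomial time and is never smaller than $r^a(T)$.

**Corollary 1.** *If $H_t$ has no induced four-element path, then $T$ is robust at level $t$.*

**Example 1.** In the example of Libura (2009), the edges $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,4\}$, $\{3,4\}$, $\{3,5\}$, $\{4,5\}$ have weights $14,11,14,15,13,18,17$. The first induced four-element path appears at $t=15/13$. It has $f_1=\{1,4\}$, $e_1=\{3,4\}$, $f_2=\{2,4\}$ and $e_2=\{1,2\}$. Corollary 1 gives $r^r(T)\ge1/14$. The tree $T-e_1+f_2$ is the one which replaces $T$ as the robust solution in that example.

## 4. Near ties among random weights

From now on $G=K_n$, and the weights are independent and uniform on $[0,n]$. The choice of scale does not affect the radii. We write *whp* for "with probability tending to one", and $\xi\sim_p b$ if $\xi/b\to1$ in probability. The symbol $O_p$ denotes a bound in probability. Constants $C$ may depend on fixed parameters, and $n$ is assumed to be large.

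The edges of weight at most $\lambda$ form a random graph $G_\lambda$ with distribution $G(n,\lambda/n)$. Let $\mathcal A_\lambda$ be the $\sigma$-field generated by these edges and their weights. Given $\mathcal A_\lambda$, the remaining weights are independent and uniform on $(\lambda,n]$.

For a *window* $I=(\lambda,\lambda']$, let $H[I]$ be the subgraph of $H$ induced by the elements with weights in $I$. Let $W(I)$ be the multigraph whose vertices are the components of $G_\lambda$, and whose edges are the edges with weights in $I$ joining different components. A *block* is a maximal nonseparable subgraph. A *kite* is a quadruple $(f_1,e_1,f_2,e_2)$ of distinct edges of $W(I)$ such that $e_1,f_1$ are parallel, $e_1,f_2,e_2$ form a triangle, and $g_1,g_2,g_3>0$. Its length $\ell$ is defined as before.

**Lemma 3.** *The components of $H[I]$ with at least two elements are the edge sets of the blocks of $W(I)$ with at least two edges. Such a component is a chain if and only if the block is a kite.*

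*Proof.* By Kruskal's algorithm, $T$ spans each component of $G_\lambda$ by a subtree, and its edges with weights in $I$ form the minimum spanning forest of $W(I)$. Contracting the subtrees turns fundamental cycles into fundamental cycles. So, up to isolated elements, $H[I]$ is the exchange graph of this forest. The components of an exchange graph are the components of the matroid (see Oxley, 2011), which here are the blocks.

A component is a chain exactly when its block has four edges and the fundamental cycles $\{f_1,e_1\}$ and $\{f_2,e_1,e_2\}$. This says that the block is a kite. ∎

Let $L$ be the size of the largest component of $G_\lambda$, with ties broken by the least vertex label. Let $S_d$ be the sum of the $d$-th powers of the sizes of all other components. For any graph, let $U_d$ be the same sum over all its components. We use two published results.

**(F1)** (Bollobás and Riordan, 2017.) Let $\lambda>1$ be bounded, let $n(\lambda-1)^3\to\infty$, and let $\vartheta>0$ solve $1-\vartheta=e^{-\lambda\vartheta}$. Then, for each fixed $\gamma>0$,

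$$\mathbb P\left(|L-\vartheta n|\ge\gamma(\lambda-1)n\right)=\exp\left(-\Omega(n(\lambda-1)^3)\right).$$

**(F2)** (Janson and Luczak, 2008, Lemma 3.2 and Corollary 4.2.) In $G(m,p)$ with $\beta=1-mp>0$, we have $\mathbb EU_d\le C_d\,m\beta^{3-2d}$ for $d\ge2$. If $m\beta^3\to\infty$, then $U_2\sim_p m/\beta$ and $U_3\sim_p m/\beta^3$.

We shall also need higher moments. Expand $U_d^q$ and group equal components. Given one component, the rest of the graph is a smaller random graph. Hence an expected sum over distinct components is at most the product of the corresponding expectations. For integers $q\ge1$, (F2) therefore gives

$$\|U_d\|_q\le C\max\{1,m\beta^3\}\,\beta^{-2d}\qquad\text{whenever } mp\le1-\beta. \tag{3}$$

Put

$$\sigma=(n\log n)^{-1/3},\qquad \varepsilon_0=n^{-1/3}(\log n)^{1/20}.$$

In the next two lemmas $1+\varepsilon_0\le\lambda\le2\log n$, and we write

$$\varepsilon=\min\{\lambda-1,1\},\qquad \Lambda=n\varepsilon^3\ge(\log n)^{3/20}.$$

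For a large absolute constant $C_0$, let $R_\lambda$ be the event that

$$L\le C_0\varepsilon n,\qquad (n-L)\lambda/n\le1-\varepsilon/C_0,\qquad n-L\le C_0e^{-\lambda/4}n .$$

**Lemma 4.** *Uniformly in $\lambda$:*

(a) $\mathbb P(R_\lambda\text{ fails})\le Ce^{-\lambda/4}\Lambda^{-12}$;

(b) $\|S_d\mathbf 1_{R_\lambda}\|_q\le Ce^{-\lambda/4}\Lambda\varepsilon^{-2d}$ *for fixed $d\ge2$ and $q\ge1$.*

*Moreover:*

(c) *if $\varepsilon\to0$, then $L\sim_p2\varepsilon n$, $S_2\sim_p n/\varepsilon$ and $S_3\sim_p n/\varepsilon^3$.*

*Proof.* (a) We have $\lambda(1-\vartheta)<1$, and $\vartheta\sim2\varepsilon$ as $\lambda\downarrow1$. By continuity, $\vartheta\le C\varepsilon$ and $\lambda(1-\vartheta)\le1-\varepsilon/C$ on $(1,16]$. In this range the claim follows from (F1) with a small $\gamma$.

For $\lambda>16$, put $m_0=e^{-\lambda/4}n$, so that $\sqrt n\le m_0<n/3$. If $n-L>m_0$, then some union of components has size $k\in[m_0,n/2]$. The probability of this is at most

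$$\sum_{k\ge m_0}(en/k)^ke^{-\lambda k/2}\le\sum_{k\ge m_0}e^{-3k}\le2e^{-\sqrt n}.$$

If $n-L\le m_0$, then $R_\lambda$ holds, because $\lambda e^{-\lambda/4}<1/2$.

(b) Given the largest component, the rest of the graph is $G(n-L,\lambda/n)$ conditioned on a decreasing event, namely that none of its components beats the given one. Since $U_d$ is increasing, Harris' inequality shows that removing this condition cannot decrease its moments. Apply (3) with $\beta=\varepsilon/C_0$, noting that $e^{-\lambda/4}\Lambda\ge1$.

(c) By (F1), $L\sim_p2\varepsilon n$, and so $1-(n-L)\lambda/n\sim_p\varepsilon$. For such $L$, the decreasing event in (b) fails with probability at most $\mathbb EU_2/L^2=O(1/\Lambda)$. The claim now follows from (F2). ∎

**Lemma 5.** *Let $I=(\lambda,\lambda']$ have width at most $s$, where $\sigma\le s\le\varepsilon$.*

(a) *Let $F$ be a fixed nonseparable loopless multigraph with $m\ge2$ edges. The number of copies of $F$ in $W(I)$, multiplied by $\mathbf 1_{R_\lambda}$, has expectation at most $Ce^{-\lambda/4}\Lambda(s/\varepsilon)^m$.*

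(b) *For $k\in\{4,5\}$, the probability that $W(I)$ has a block with at least $k$ edges is at most $Ce^{-\lambda/4}\Lambda(s/\varepsilon)^k$.*

*Proof.* Given $\mathcal A_\lambda$, each remaining edge has its weight in $I$ with probability

$$p\le2s/n=2(s/\varepsilon)\,\varepsilon^4/\Lambda .$$

On $R_\lambda$ we also have $L\le C_0\Lambda\varepsilon^{-2}$.

(a) Let $F$ have degrees $d_1,\dots,d_\nu\ge2$. At most one of its vertices is mapped to the largest component. So the conditional expected number of copies is at most

$$p^m\Big(\prod_jS_{d_j}+\sum_iL^{d_i}\prod_{j\ne i}S_{d_j}\Big).$$

Apply Hölder's inequality and Lemma 4(b). Apart from the factor $(s/\varepsilon)^m$, the powers of $\varepsilon$ cancel, since $\sum d_j=2m$. We obtain the bound

$$Ce^{-\lambda/4}(s/\varepsilon)^m\Big(\Lambda^{\nu-m}+\sum_i\Lambda^{\nu-1+d_i-m}\Big).$$

Here $m\ge\nu$. Deleting vertex $i$ leaves $F$ connected, so $m-d_i\ge\nu-2$. All exponents of $\Lambda$ are therefore at most one.

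(b) Put $\xi=pS_2$. The conditional expected number of cycles of length $j$ is at most $\xi^j+pL^2\xi^{j-1}$. Hence the conditional probability of a cycle of length at least $k$ is at most

$$2^k(\xi^k+pL^2\xi^{k-1}).$$

For $\xi\le1/2$ this follows by summation, and for $\xi>1/2$ it is trivial. On $R_\lambda$ its expectation satisfies the required bound, because $\|\xi\mathbf 1_{R_\lambda}\|_q\le Ce^{-\lambda/4}s/\varepsilon$ and $pL^2\le C\Lambda s/\varepsilon$.

Suppose that a block with at least $k$ edges has no such cycle. Then each ear in its ear decomposition has fewer than $k$ edges. So the block contains a nonseparable subgraph with between $k$ and $2k$ edges, and (a) applies.

Finally, $s/\varepsilon\ge(\Lambda\log n)^{-1/3}\ge\Lambda^{-23/9}$, so $\Lambda(s/\varepsilon)^k\ge\Lambda^{-12}$. By Lemma 4(a), the failure of $R_\lambda$ is absorbed in the bound. ∎

## 5. The limit law

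We use the scales

$$\eta=n^{-1/3}\log n,\qquad D=n^{-1/3}(\log n)^2,\qquad \varepsilon_1=n^{-1/3}(\log n)^9 .$$

Let $\lambda_j=1+\varepsilon_1+jD$ and $J=\lfloor1/(D\log n)\rfloor$. The *coarse windows* are $I_j=(\lambda_j,\lambda_{j+1}]$ for $0\le j<J$. Let $N(y)$ be the number of chains of length less than $y\sigma$.

**Lemma 6.** *For each fixed $y>0$, the following hold whp.*

(a) *Every component of $H_{1+y\sigma}$ has at most four elements.*

(b) *No $W(I_j)$ has a block with more than four edges.*

(c) *Every chain of length less than $y\sigma$ is a component of some $H[I_j]$, and also a component of $H_{1+\eta}$.*

*Proof.* Put $h=(4y+1)\sigma$. The *fine windows* are $(e^{ih},e^{(i+2)h}]$ for $i\in\mathbb Z$. A fine window with left endpoint $\lambda$ has width at most $3\lambda h$. The graph $G_{2\log n}$ is connected whp, so only $\lambda\le2\log n$ needs to be considered.

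Take a connected set of five elements of $H_{1+y\sigma}$, or a chain of length less than $y\sigma$. Its weights differ by a factor of at most $e^h$, so they lie in a fine window $I$. By Lemma 3, $W(I)$ then has a block with at least five or at least four edges, respectively.

We first show that whp no fine window with $\lambda<1+\varepsilon_0$ contains a cycle. As in the proof of Lemma 5, the conditional probability of a cycle is at most $4(pU_2)^2$, where $p\le6\lambda h/n$ and $U_2$ refers to $G_\lambda$. By (3), the windows with $\lambda\le1-\varepsilon_0$ contribute at most

$$C\sum\frac{\lambda^2h^2}{(1-\lambda)^2}=O(h/\varepsilon_0)=o(1).$$

By Lemma 4(c) and monotonicity, whp $U_2\le5\varepsilon_0^2n^2$ for all $\lambda\le1+\varepsilon_0$. Thus the $O(\varepsilon_0/h)$ windows with $|\lambda-1|<\varepsilon_0$ contribute

$$o(1)+O(h\varepsilon_0^5n^2)=o(1)+O\big((\log n)^{-1/12}\big).$$

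For the other fine windows, Lemma 5(b) bounds the probability of a block with at least $k$ edges by

$$Ce^{-\lambda/4}\lambda^k\,nh^k\varepsilon^{3-k}. \tag{4}$$

Consecutive left endpoints are at least $\lambda h$ apart. For $k=5$ the sum of (4) is $O(nh^4/\varepsilon_0)=o(1)$, which proves (a).

Lemma 5(b) with $s=D$ bounds the failure probability of (b) by

$$C\sum_j\frac{nD^5}{(\lambda_j-1)^2}=O(nD^4/\varepsilon_1)=O(1/\log n).$$

For (c), use (4) with $k=4$, and note that $nh^3=O(1/\log n)$. The fine windows with $1+\varepsilon_0\le\lambda\le1+\varepsilon_1$ or $\lambda\ge1+1/(2\log n)$ contribute $O(nh^3\log\log n)=o(1)$. Those which come within distance $3\eta$ of some $\lambda_j$ contribute

$$O(\eta/h)\sum_j\frac{nh^4}{\lambda_j-1}=O\big(nh^3(\eta/D)\log n\big)=o(1).$$

So whp each chain of length less than $y\sigma$ has its weights in some $I_j$, at distance more than $3\eta$ from the endpoints. By (b) and Lemma 3, it is a component of $H[I_j]$. Its links belong to $H_{1+\eta}$, and every neighbour in $H_{1+\eta}$ of one of its elements has its weight in $I_j$. Hence it is also a component of $H_{1+\eta}$. ∎

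**Lemma 7.** *For each fixed $y>0$, $N(y)$ converges in distribution to a Poisson variable with mean $8y^3/9$.*

*Proof.* Let $N_j$ be the number of kites of length less than $y\sigma$ in $W(I_j)$ if $R_{\lambda_j}$ holds, and let $N_j=0$ otherwise. By Lemma 4(a), whp all the events $R_{\lambda_j}$ hold. Lemmas 3 and 6 then give $N(y)=\sum_jN_j$ whp.

Put $m_j=\mathbb E(N_j\mid\mathcal A_{\lambda_j})$. On $R_{\lambda_j}$,

$$m_j=\frac{Q_j\operatorname{vol}_j}{(n-\lambda_j)^4}.$$

Here $Q_j$ counts the quadruples of edges with the incidence pattern of a kite, and $\operatorname{vol}_j$ is the volume of the admissible weight vectors in $I_j^4$.

The change of variables to $(w_{e_2},g_1,g_2,g_3)$ preserves volume. Since $w_{e_2}=1+o(1)$ and $\sigma=o(D)$, we have, uniformly in $j$,

$$\operatorname{vol}_j=(1+o(1))\,D\,(y\sigma)^3/6.$$

To count the quadruples, let $e_1$ and $f_1$ join $A_1$ to $A_2$, let $e_2$ join $A_1$ to $A_3$, and let $f_2$ join $A_2$ to $A_3$. Summing over ordered triples of distinct components of $G_{\lambda_j}$ gives

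$$Q_j=\sum|A_1|^2|A_2|^2\big(|A_1||A_2|-1\big)|A_3|^2 .$$

The terms in which $A_1$ or $A_2$ is the largest component add up to $2(1+O(1/L))L^3(S_3S_2-S_5)$. The other terms add up to at most $(L^2+S_2)S_3^2$.

Write $\varepsilon=\lambda_j-1$. By Lemma 4, along any sequence $j=j(n)$,

$$L^3S_3S_2\sim_p8\Lambda^5\varepsilon^{-16}=8n^5/\varepsilon,$$

while $L^3S_5$ and $(L^2+S_2)S_3^2$ are $O_p(\Lambda^4\varepsilon^{-16})$. Therefore

$$m_j\sim_p\mu_j:=\frac{8y^3}{3}\cdot\frac{D}{(\lambda_j-1)\log n}.$$

Lemma 4(b) also gives $\|m_j\|_2\le C\mu_j$. By uniform integrability, $\max_j\mathbb E|m_j/\mu_j-1|\to0$. Since

$$\sum_j\frac{D}{\lambda_j-1}\sim\log\frac1{\varepsilon_1\log n}\sim\frac13\log n,$$

we conclude that $\sum_jm_j\to8y^3/9$ in probability. Moreover, $\sum_j\mathbb Em_j^2\le C\sum_j\mu_j^2\to0$.

Next consider ordered pairs of distinct kites counted by $N_j$. By independence, the conditional expected number of edge-disjoint pairs is at most $m_j^2$. Distinct kites have distinct edge sets, so an overlapping pair forms a nonseparable multigraph with five, six or seven edges. By Lemma 5(a),

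$$\sum_j\mathbb E\,N_j(N_j-1)\le\sum_j\mathbb Em_j^2+O(nD^4/\varepsilon_1)=o(1).$$

Hence whp all $N_j\le1$. The probabilities $q_j=\mathbb P(N_j\ge1\mid\mathcal A_{\lambda_j})$ satisfy

$$0\le m_j-q_j\le\mathbb E\big(N_j(N_j-1)\mid\mathcal A_{\lambda_j}\big).$$

So $\sum_jq_j\to8y^3/9$ and $\max_jq_j\to0$, both in probability. The event $\{N_j\ge1\}$ belongs to $\mathcal A_{\lambda_{j+1}}$. For adapted events, these two conditions imply that the number of events which occur converges to the Poisson law with the limiting mean (Freedman, 1974; Durrett and Resnick, 1978). ∎

The radius is a supremum over all $\delta<1$, so we must also exclude a return of robustness at large levels. The next lemma does this, and it also bounds the two earlier estimates of the radius.

**Lemma 8.**

(a) *Whp the number $\tau$ in Theorem 1 is at most $7$ for all $\delta\in(0,1)$.*

(b) *Whp some component of $H_7$ is a chain of length less than $\eta/2$.*

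(c) *We have $r^a(T)=O_p(n^{-1})$. The relative error $\alpha$ of the second best tree is $O_p(n^{-2})$.*

*Proof.* (a) Let $T_2$ be the minimum spanning tree of $K_n$ with the edges of $T$ removed. In probability, $w(T)/n\to\zeta(3)>1.2$ (Frieze, 1985), and $w(T_2)/n$ tends to a constant smaller than $4+2\sqrt2$ (Janson and Sorkin, 2022). So whp $w(T_2)\le6w(T)$. Taking $Y=T_2$ in (1) gives $1+a(T,\delta)\ge t/6$, and hence $\tau\le7$.

(b) Split the vertices into halves $V'$ and $V''$, and expose the weights inside each half. By (F1), whp $G_4[V']$ has a component $\Gamma$ with at least $n/4$ vertices.

Call an edge $uu'$ inside $V''$ a *candidate* if its weight lies in $[30,31]$ and it forms a component of $G_{224}[V'']$. The number of candidates has mean $\Theta(n)$ and variance $O(n)$, so it is $\Theta(n)$ whp.

A candidate $e_2=uu'$ *succeeds* if the following conditions hold:

- Exactly three edges from $\{u,u'\}$ to $V'$ have weight at most $224$.
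- Two of them, $e_1$ and $f_1$, join $u$ to $\Gamma$, and the third, $f_2$, joins $u'$ to $\Gamma$.
- The gaps $g_1,g_2,g_3$ lie in $(0,\eta)$.

The candidates succeed independently, each with probability

$$\Omega\big(|\Gamma|^3(\eta/n)^3(1-224/n)^{n+1}\big)=\Omega(\eta^3).$$

Since $n\eta^3\to\infty$, whp one of them succeeds.

Its four edges form a kite which is a block of $W((4,224])$. By Lemma 3, they form a chain which is a component of $H[(4,224]]$. Their weights lie in $[29,32]$, so all their neighbours in $H_7$ have weights in $(4,224]$. The chain is thus a component of $H_7$, and its length is at most $\eta/10$.

(c) Let $\omega\to\infty$ slowly. Repeat the argument with the $\Theta(n)$ isolated vertices of $G_{224}[V'']$ as candidates. Now require exactly two edges of weight at most $224$ to $V'$, both ending in $\Gamma$, with weights in $[30,31]$ differing by less than $\omega/n$. The success probability is $\Omega(\omega/n)$. So whp $H$ has a link whose weights are at least $30$ and differ by less than $\omega/n$. Since $w(T)\ge n$ whp, both claims follow. ∎

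**Theorem 2.** *Let $T$ be the minimum spanning tree of $K_n$ with independent weights uniform on $[0,1]$, and let $x>0$ be fixed.*

(i) *Whp the set of all $\delta\in[0,1)$ for which $T$ is robust is the interval $[0,r^r(T)]$.*

(ii) $\displaystyle\lim_{n\to\infty}\mathbb P\left(r^r(T)>x(n\log n)^{-1/3}\right)=\exp(-64x^3/9).$

(iii) *For $\delta=x(n\log n)^{-1/3}$, whp there is a unique robust tree $X$. The number $|X\setminus T|$ converges in distribution to a Poisson variable with mean $64x^3/9$.*

*Proof.* Rescale the weights to $[0,n]$ and fix $y>0$. Assume that $N(y)\ge1$, that Lemma 6 holds with $2y$ in place of $y$, and that Lemma 8(a) and (b) hold. By Lemma 7, the probability of all this tends to $1-\exp(-8y^3/9)$. Put $t_1=1+2y\sigma$, and consider three ranges of $t$.

*Range $1<t\le t_1$.* Here $T$ is robust if and only if no chain is active. Indeed, the components of $H_t$ have at most four elements, so each is a single element, a complete bipartite graph or a path. An active path component has $\ell\le t-1$ by (2), so it is a chain. If no chain is active, Theorem 1(i) therefore applies. Conversely, an active chain has $\Delta>0$, so its length is less than $t-1\le2y\sigma$. It is then a component of $H_{1+\eta}$, and Theorem 1(ii) applies.

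*Range $t_1\le t\le1+\eta$.* A chain counted by $N(y)$ has length less than $1-1/t$, so it is active by (2). It is a component of $H_{1+\eta}$, so $T$ is not robust.

*Range $t\ge1+\eta$.* The chain from Lemma 8(b) is active by (2). It is a component of $H_7$, and $\tau\le7$. Again $T$ is not robust.

Each chain is active on an open half-line of levels or not at all. Hence $T$ is robust exactly for $t\in[1,t^*]$, where $t^*<t_1$ is the infimum of the levels at which some chain is active.

Let $\ell^*$ be the minimum length of a chain. By (2),

$$1-1/t^*\le\ell^*\le t^*-1,$$

and consequently

$$r^r(T)=\frac{t^*-1}{t^*+1}=(1+O(\sigma))\,\frac{\ell^*}{2}.$$

Since $y$ can be arbitrarily large, (i) follows, and $2r^r(T)/\ell^*\to1$ in probability. By Lemma 7,

$$\mathbb P(\ell^*\ge2x\sigma)=\mathbb P(N(2x)=0)\to\exp\big(-8(2x)^3/9\big).$$

The limit is continuous in $x$, which proves (ii).

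For (iii) we have $t-1=(2x+o(1))\sigma$. Fix $0<y^-<2x<y^+$. Assume that Lemma 6 holds for $y^+$ and that $N(y^-)=N(y^+)$. Take $\rho=1+z(\delta)$.

Each chain counted by $N(y^-)$ has its links in $H_t$ and is a component of $H_{1+\eta}$. It is therefore a component of $H_t$, and it has $\Delta>0$ by (2). Any other four-element path component of $H_t$ has $\ell>t-1$, since otherwise it would be a chain counted by $N(y^+)$. So it has $\Delta<0$.

By Lemmas 1 and 2, the robust tree is unique. It is obtained from $T$ by replacing $e_1$ with $f_2$ in each of the $N(y^-)$ chains.

Finally, $N(y^-)\le N(y^+)$, and the two Poisson limits approach each other as $y^\pm\to2x$. Hence $\limsup_n\mathbb P(N(y^-)\ne N(y^+))$ tends to zero as $y^\pm\to2x$. Lemma 7 completes the proof. ∎

## 6. Conclusions

In the complete graph with uniform random weights, the robustness radius exceeds the accuracy radius by a factor of order at least $n^{2/3}(\log n)^{-1/3}$. Up to a factor $1+o(1)$, it equals whp half the length of the shortest chain, a quantity computable in polynomial time. The result is asymptotic, and we make no claim about its numerical accuracy for moderate $n$.

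The four-edge configurations which determine the radius have weights just above the critical value. They lie outside the critical window, but closer to it than any fixed distance. Theorem 1 holds in every connected graph with distinct positive weights, so it can also be applied to lattices and to Euclidean instances. The order of the robustness radius in these models remains open.
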